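# How Much Input Data Does Robust Simulation Need? Sharp Limits for Value-at-Risk with Repeated Normal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a simulation model driven by $T$ independent draws from a $k$-dimensional normal distribution, whose mean and covariance are known only through $n$ observations. For $T=1$, Hu and Hong (2015) bound the $(1-\beta)$ value-at-risk by a nominal value-at-risk at a shifted level. We determine the limits of all procedures that treat the model as an arbitrary black box and must return a finite upper confidence bound. Fix the confidence level and let $k\to\infty$, with $T/k$ converging in $[0,1)$ and $\log(1/\beta)/k$ converging in $(0,\infty)$. Then the least sufficient $n$ is asymptotic to the root in $(T,k)$ of $\frac k2\mathrm{kl}(T/k\,\|\,n/k)=\log(1/\beta)$, where $\mathrm{kl}$ is the binary relative entropy. For budgets that must serve every dimension, we also find the exact exponential order of the number of runs when $n$ and $T$ are $O(\log(1/\beta))$, away from the data threshold. An explicit rule with finite-sample validity attains it. The main tool is a sharp theorem on sampling exponentially small families of subspaces.

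## 1 Introduction

A risk estimate obtained by simulation inherits the error of the fitted input distribution. Hu and Hong (2015) control this error by robust simulation (RS). They surround a nominal distribution with an ambiguity set, defined by a band and several $\phi$-divergence constraints on the likelihood ratio. They show that the worst-case $(1-\beta)$ value-at-risk (VaR) is the nominal $(1-\beta_l)$-VaR for a computable $\beta_l\le\beta$. Observing that quantile takes about $1/\beta_l$ runs.

Their paper leaves three issues open. First, their calibration for a normal input has $k(k+3)/2$ degrees of freedom, and their portfolio example suggests that high dimensions call for much data. Second, their reformulation excludes dynamic models, which use $T>1$ draws from the same uncertain distribution. Third, it does not account for simulation error.

In this paper we treat the three issues together for normal inputs.

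- **Data.** In the regime stated in the abstract, we find the least number of observations that permits a finite VaR bound (Theorem 4). For $T=1$ it is asymptotic to $k(1-\beta^{2/k})$. The lower bound holds against every adaptive procedure, however many runs it makes.
- **Runs.** Simulating from randomly rotated data gives a level $\beta_l$ that is free of $k$ and covers dynamic models (Theorem 1). In the regime of Theorem 5, its exponent is optimal among dimension-free budgets.
- **Ambiguity sets.** If an RS ambiguity set covers the true distribution, then $\log(1/\beta_l)$ must grow at least like $k\log(1+k/n)$, whatever its center, band and divergences are (Proposition 1, for $\alpha,\beta\le1/4$).

The divergence calibration goes back to Ben-Tal et al. (2013), and level shifts also appear in Jiang and Guan (2016). The closest statistical work is Lam and Li (2020), who trade parametric data for Monte Carlo samples and improve the generating distribution. They use a confidence region, and note that their method is intended for moderate dimensions. Ghosh and Lam (2019) compute worst cases for dynamic models, and Li (2026) bounds the sample complexity of evaluating a given divergence ball. Without distributional assumptions, the tolerance limit of Wilks (1941) uses about $T\log(1/\alpha)/\beta$ observations at confidence $1-\alpha$.

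The closest mathematical work is Klartag and Regev (2011). They show that a random half-dimensional subspace of $\mathbb R^k$ samples any spherical set of measure $\exp(-ck^{1/3})$ with small relative error. Our Theorem 2 is one-sided, but it reaches exponentially small sets, has the exact exponent, and applies to families of subspaces of proportional dimension.

Our guarantees hold for each model fixed before the data are seen, whereas an ambiguity set protects all models at once. This difference is the source of the gain. Our lower bounds use discontinuous models and ill-conditioned covariances, so they leave room for methods that exploit structure.

Section 2 formulates the problem. Sections 3 and 4 treat probabilities and VaR. Section 5 gives numerical values and Section 6 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

The data form a $k\times n$ matrix $X$ with i.i.d. columns from a nonsingular normal distribution $P_*$. The model is a Borel function $H:\mathbb R^{k\times T}\to\mathbb R$, and the target is
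$$\mathrm{VaR}_{1-\beta,P_*^T}(H)=\inf\{v:P_*^T\{H\le v\}\ge1-\beta\}.$$
A *procedure* sees $X$ and a random seed, evaluates $H$ at finitely many adaptively chosen inputs (runs), and returns a real number $\hat V$. All its rules are Borel. It is *valid* if $\Pr\{\hat V\ge \mathrm{VaR}_{1-\beta,P_*^T}(H)\}\ge1-\alpha$ for every $P_*$ and $H$.

We write $L=\log(1/\beta)$ and use $|\cdot|$ for the Euclidean or Frobenius norm. With $0\log0=0$, let
$$\mathrm{kl}(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad K_j(y)=\frac12\Big(y-j+j\log\frac jy\Big).$$
Let $B_{j,m}$ denote a $\mathrm{Beta}(j/2,(m-j)/2)$ variable. This is the squared length of the projection of a unit vector of $\mathbb R^m$ onto a uniform $j$-dimensional subspace. Lemma 2.2 of Dasgupta and Gupta (2003) states that
$$\Pr\{B_{j,m}\ge x\}\le\exp\{-\tfrac m2\mathrm{kl}(j/m\,\|\,x)\},\qquad x\ge j/m,\tag{1}$$
and that the same bound holds for $\Pr\{B_{j,m}\le x\}$ when $x\le j/m$. By Stirling's formula, these exponents are exact up to $o(m)$ for fixed $x\in(0,1)$. Likewise, $K_j(y)$ is the exponent of the tails of $\chi^2_j$ up to $o(L)$ when $j=O(L)$ and $y$ is of order $L$.

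We first record what an ambiguity set can achieve. Whenever the set of Hu and Hong contains $P_*$, its center $P_0$ and the level $b=\beta_l$ satisfy
$$P_0(A)<b\ \Longrightarrow\ P_*(A)\le\beta\qquad\text{for all Borel }A.\tag{2}$$

**Proposition 1.** *Let $T=1$, $k\ge2$ and $\alpha,\beta\le1/4$. Suppose that a data-dependent $P_0$ and a constant $b>0$ satisfy (2) with probability at least $1-\alpha$ under every $P_*$. Then $b\le168(1+ck/n)^{-\lfloor k/2\rfloor/4}$ for a universal $c>0$.*

Thus no choice of divergence removes the dependence on $k$.

## 3 Probability Performance Measure

To bound a VaR, a procedure must find any event whose true probability is at least $\beta$. We give two ways of doing so.

### 3.1 Simulation from Rotated Data

Let $O$ be uniform on the orthogonal $n\times n$ matrices that fix the all-ones vector, and let $a$ consist of its first $T$ columns. Define $\hat P$ as the law of $Xa$ given $X$. Unconditionally, $Xa$ has exactly the law $P_*^T$. This device is familiar from unbiased estimation (Ghurye and Olkin 1969) and rotation tests (Langsrud 2005). What we need is the lower tail of $\hat P(A)$.

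**Theorem 1.** *Let $1\le T\le n-2$, $\nu=n-2$ and $\delta=1+\frac12\log n$. Define $y_\beta>T-1$ and $y_\alpha\in(0,\nu)$ by*
$$K_{T-1}(y_\beta)=L+\delta,\qquad K_\nu(y_\alpha)=\log(1/\alpha).$$
*Suppose that $y_\beta<y_\alpha$, and set*
$$\beta_l=\exp\Big\{\delta-\frac\nu2\,\mathrm{kl}\Big(\frac{T-1}\nu\,\Big\|\,\frac{y_\beta}{y_\alpha}\Big)\Big\}.\tag{3}$$
*Then, for every $k$, every $P_*$ and every Borel $A$ with $P_*^T(A)\ge\beta$, we have $\Pr\{\hat P(A)\le\beta_l\}\le\alpha$.*

### 3.2 Simulation from the Span of the Data

When $n$ is comparable to $k$, the whole span of the data reaches further than their rotations do. Let $\mathrm{Gr}(k,T)$ be the set of $T$-dimensional subspaces of $\mathbb R^k$, with its uniform probability measure. For a subspace $S$, let $\pi_S$ be the uniform distribution on the $T$-dimensional subspaces of $S$.

**Theorem 2.** *Let $k\to\infty$, $T/k\to\tau$ and $n/k\to s$, where $T\ge1$ and $0\le\tau<s_0<s<1$. Let $S$ be uniform on $\mathrm{Gr}(k,n)$. For each $\varepsilon_0>0$ there is $c>0$ such that, for all large $k$, every Borel $A\subset\mathrm{Gr}(k,T)$ of measure at least $\exp\{-\frac k2\mathrm{kl}(\tau\|s_0)\}$ satisfies*
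$$\Pr\Big\{\pi_S(A)\le\exp\Big(-\frac k2\Big[s\,\mathrm{kl}\Big(\frac\tau s\Big\|\frac{s_0}s\Big)+\varepsilon_0\Big]\Big)\Big\}\le e^{-ck}.$$

Both the threshold and the exponent are sharp. Write $\Pi_F$ for the projection onto $F$, fix a unit vector $e$, and take $A=\{F:|\Pi_Fe|^2\ge t\}$ with $t$ just below $s_0$. Then $\pi_S(A)$ is the probability that $B_{T,n}$ exceeds $t/|\Pi_Se|^2$, and $|\Pi_Se|^2\to s$.

For example, a random half-dimensional subspace meets any given spherical set of measure $2^{-(1/2-\varepsilon)k}$ with high probability. The constant $1/2$ cannot be increased.

## 4 Value-at-Risk Performance Measure

The event $A=\{H\ge\mathrm{VaR}_{1-\beta,P_*^T}(H)\}$ has probability at least $\beta$. Applying Theorem 1 to it gives a dynamic counterpart of Theorem 5 of Hu and Hong.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\Pr\{\mathrm{VaR}_{1-\beta,P_*^T}(H)\le\mathrm{VaR}_{1-\beta_l,\hat P}(H)\}\ge1-\alpha.$$
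*The largest output of $N$ independent runs from $\hat P$ falls below the true VaR with probability at most $\alpha+e^{-N\beta_l}$.*

Each run has the true marginal law. Hence this largest output exceeds the true $(1-\alpha/N)$-VaR with probability at most $\alpha$.

### 4.1 A Lower Bound for All Procedures

**Theorem 3.** *Let $n,T\le k-2$, and let $t\in(0,1)$ satisfy $\Pr\{B_{T,k-1}\ge t\}>\beta$. If a valid procedure exists, then*
$$\Pr\{B_{n,k-1}<t\}\le\alpha.\tag{4}$$
*If in addition $T<n$ and the procedure makes at most $N$ runs, then for every $r>0$,*
$$\Pr\{B_{n,k-1}\le r\}\big(1-N\Pr\{B_{T,n}\ge t/r\}\big)\le\alpha.\tag{5}$$

### 4.2 The Number of Observations

Let $n^*$ be the least $n$ for which a valid procedure exists, given $k$, $T$, $\alpha$ and $\beta$.

**Theorem 4.** *Fix $\alpha\in(0,1)$. Let $k\to\infty$, $T/k\to\tau\in[0,1)$ and $L/k\to\ell\in(0,\infty)$. Then $n^*/k\to s_0$, where $s_0\in(\tau,1)$ solves $\mathrm{kl}(\tau\|s_0)=2\ell$.*

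The procedure that attains this limit evaluates $H$ at random affine combinations of the data and reports the largest output. We show that its number of runs is finite, but we do not quantify it.

### 4.3 The Number of Runs

Let $N^*$ be the least $N$ such that every dimension $k$ admits a valid procedure with at most $N$ runs.

**Theorem 5.** *Let $\beta\to0$ with $\alpha\le1/2$. Suppose that $T/L\to T_0$, $n/L\to n_0>0$ and $\log(1/\alpha)/L\to a_0$, all finite. Define $y_1>T_0$ and $y_2\in(0,n_0]$ by $K_{T_0}(y_1)=1$ and $K_{n_0}(y_2)=a_0$.*

*(a) If $y_2<y_1$, then for each small $\beta$ no valid procedure exists once $k$ is large enough.*

*(b) If $y_2>y_1$, then*
$$\lim\frac{\log N^*}{L}=\lim\frac{\log(1/\beta_l)}{L}=\frac{n_0}2\,\mathrm{kl}\Big(\frac{T_0}{n_0}\Big\|\frac{y_1}{y_2}\Big).$$

For fixed $\alpha$, the dimension-free data threshold is therefore asymptotic to the $(1-\beta)$ quantile of $\chi^2_T$. Its degrees of freedom count the draws in one run, rather than the unknown parameters.

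## 5 Numerical Illustrations

Substitution into the definition of $K_j$ shows that
$$y_\beta\le T-1+2\sqrt{(T-1)(L+\delta)}+2(L+\delta),\qquad y_\alpha\ge\nu-2\sqrt{\nu\log(1/\alpha)}.$$
Table 1 uses these bounds in (3). The first two columns of levels are from Table 4 of Hu and Hong, and rest on an asymptotic calibration.

**Table 1: Shifted levels $\beta_l$ for $T=1$ and $\alpha=\beta=0.05$**

| $n$ | KL divergence, $k=10$ | $\chi^2$-distance, $k=10$ | Theorem 1, any $k$ |
|---|---|---|---|
| 100 | $3.9\times10^{-6}$ | 0.0027 | 0.00056 |
| 1,000 | 0.0097 | 0.0148 | 0.0186 |
| 10,000 | 0.0323 | 0.0334 | 0.0364 |

For $\beta=10^{-6}$ and $\alpha=0.05$, Theorem 1 applies with $n=64$ when $T=1$ and with $n=280$ when $T=100$. Wilks' limit uses about $3\times10^6\,T$ observations. So close to the threshold the number of runs is prohibitive, but $n=1000$ and $T=1$ already give $\beta_l\ge6.8\times10^{-8}$.

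## 6 Conclusions

For black-box models with normal inputs, we have found the asymptotic data requirement of a VaR bound and the dimension-free exponent of its simulation cost. The optimal number of runs when $k$ is comparable to $n$ remains open. So does the extension to input families without rotational symmetry.

## A Appendix

### A.1 A Potential Inequality

Theorems 1 and 2 share one lemma. Varying an exponent along a semigroup comes from hypercontractivity (Gross 1975, Borell 1982), and applying stochastic calculus to a partition function comes from Comets and Neveu (1995). Here the exponent is selected at each state by the entropy of a Gibbs measure.

Let $(X_t)_{0\le t\le t_1}$ be Brownian motion on a Euclidean space or on $SO(k)$, with generator $\mathcal L=\frac12\Delta$. Let $\pi$ be a probability measure on a compact set, and write $\mathrm{KL}(\mu)$ for relative entropy with respect to $\pi$. Let $M(t,x,a)\le1$ be continuous and bounded below by a positive constant. Assume that its $(t,x)$-derivatives of each order are bounded and that $(\partial_t+\mathcal L)M=0$.

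Given a continuous, strictly decreasing $p:[0,D_1]\to(0,1)$, define
$$\Gamma(D)=\int_0^{\min(D,D_1)}p,\qquad \Phi(t,x,D)=p(D)\Big(D+\log\int M^{1/p(D)}d\pi\Big)-\Gamma(D).$$
Call $(t,x,D)$ *active* if $D$ maximizes $\Phi(t,x,\cdot)$ on $[0,D_1]$ and $\Phi>-\Gamma(D_1)$. At such a point, write $p=p(D)$, let $\mu$ have $\pi$-density $\rho\propto M^{1/p}$, and put
$$g=\mathrm E_\mu\nabla\log M,\qquad J=\mathrm E_\mu|\nabla\log M|^2.$$
The definitions give
$$\log M=\Phi+\Gamma(D)+p(\log\rho-D).\tag{6}$$

**Lemma 1.** *(a) At an active point, $\mathrm{KL}(\mu)=D$, and for $u>D$,*
$$\mu\{\log\rho>u\}\le\exp\{-[\Gamma(D)+p(u-D)-\Gamma(u)]\}.$$
*(b) Let $\theta>0$. Suppose that $(1+\theta p)|g|^2-(1-p)J\le h(t,x)$ at all active points, where $h\ge0$ and $\mathrm Eh(t,X_t)\le\bar h(t)$ for a continuous $\bar h$. If $M(0,X_0,\cdot)\ge\kappa_0$, then*
$$\Pr\Big\{\int M(t_1,X_{t_1},a)\,d\pi\le e^{-D_1}\Big\}\le\big(\kappa_0e^{\Gamma(D_1)}\big)^{-\theta}+\frac{\theta}{2p(D_1)}\int_0^{t_1}\bar h.$$

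*Proof.* (a) Every probability measure $\mu'$ satisfies $\mathrm E_{\mu'}\log M-\Gamma(\mathrm{KL}(\mu'))\le\Phi$. If $\mathrm{KL}(\mu')\le D_1$, the Gibbs variational principle bounds the left side by $\Phi(t,x,\mathrm{KL}(\mu'))$. Otherwise the left side is at most $-\Gamma(D_1)$.

Take $\mu'=\mu(\cdot\,|\,Z)$ for a set $Z$ with $u_Z:=\mathrm E_{\mu'}\log\rho\ge0$. Then $\mathrm{KL}(\mu')=u_Z-\log\mu(Z)$. Since $\Gamma$ is 1-Lipschitz, (6) yields
$$\Gamma(D)+p(u_Z-D)-\Gamma(u_Z)\le-\log\mu(Z).$$
The left side is positive unless $u_Z=D$, and it increases for $u_Z>D$. Now let $Z$ be the whole space, and then the set $\{\log\rho>u\}$.

(b) Put $U=\exp\{-\theta(\Phi+\Gamma(D_1))\}$ and $\Psi(t,x)=\min\{1,\min_DU\}$. For fixed $D$, the identity $(\partial_t+\mathcal L)\log M=-\frac12|\nabla\log M|^2$ gives
$$\nabla\Phi=g,\qquad(\partial_t+\mathcal L)\Phi=\frac{(1-p)J-|g|^2}{2p}.$$
Therefore
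$$(\partial_t+\mathcal L)U=\frac{\theta U}{2p}\big[(1+\theta p)|g|^2-(1-p)J\big].$$
If $\Psi(t,x)<1$, a minimizing $D$ is active, and $\Psi\le U(\cdot,\cdot,D)$ with equality at $(t,x)$. The derivatives of $U$ are bounded uniformly in $D$. Hence, uniformly in $(t,x)$,
$$\mathrm E[\Psi(t+\epsilon,X_{t+\epsilon})\mid X_t=x]\le\Psi(t,x)+\frac{\epsilon\,\theta h(t,x)}{2p(D_1)}+o(\epsilon).$$
This also holds when $\Psi(t,x)=1$. Summing over a partition and refining it bounds $\mathrm E\Psi(t_1,X_{t_1})$ by the right side of the claim, because $\Phi(0,X_0,0)\ge\log\kappa_0$.

On the event in the claim, $M^{1/p}\le M$ and concavity give $\Phi\le p(D)(D-D_1)-\Gamma(D)\le-\Gamma(D_1)$ for all $D$. So $\Psi(t_1,X_{t_1})=1$ there. □

### A.2 Proof of Theorem 1

In this subsection $\tau=(T-1)/\nu$, $I(q)=\frac\nu2\mathrm{kl}(\tau\|q)$, and $\pi$ is the law of $O$. Terms with a factor $\tau$ are omitted when $T=1$.

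**Lemma 2.** *If $q$ is the largest eigenvalue of $\mathrm E_\mu[aa^\top]$, then $I(q)\le\mathrm{KL}(\mu)+\delta$.*

*Proof.* Assume $\mathrm{KL}(\mu)<\infty$. Let $e$ be the normalized all-ones vector. Choose a unit $w\perp e$ such that $\mathrm{span}(e,w)$ contains a top eigenvector. Under $\pi$, the vector $u=O^\top w$ is uniform on the unit sphere of $e^\perp$.

Split $e^\perp$ into the zero-sum vectors supported on the first $T$ coordinates, those supported on the last $n-T$, and the remaining line. Let $u_1,u_2$ and the scalar $u_0$ be the corresponding components of $u$. Put $c_i=\mathrm E_\mu|u_i|^2$ and $r=T/n$. With a suitable orientation of the line, the compressions of $aa^\top$ and $\mathrm{Id}-aa^\top$ to the basis $(e,w)$ are
$$zz^\top+\mathrm{diag}(0,|u_1|^2)\quad\text{and}\quad z'z'^\top+\mathrm{diag}(0,|u_2|^2),$$
where $z=(\sqrt r,\sqrt{1-r}\,u_0)$ and $z'=(\sqrt{1-r},-\sqrt r\,u_0)$. Let $q\ge q'$ be the eigenvalues of the $\mu$-mean of the first matrix. The determinants of the two means give
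$$qq'\ge rc_1,\qquad(1-q)(1-q')\ge(1-r)c_2.$$

Multiply $u$ by an independent $\chi_{n-1}$ variable. Under $\pi$ the product is standard normal. Consider the centered normal law that is isotropic on each of the three blocks, with total variance $(n-1)c_i$ there. The Gibbs variational principle, applied to its log-likelihood ratio, gives
$$\begin{aligned}\mathrm{KL}(\mu)&\ge-\tfrac12\log((n-1)c_0)+\frac\nu2\Big[\tau\log\frac{\tau}{c_1}+(1-\tau)\log\frac{1-\tau}{c_2}-\log\frac{n-1}\nu\Big]\\&\ge-\tfrac12\log n-\tfrac12+\frac\nu2\big[\mathrm{kl}(\tau\|q)+\mathrm{kl}(\tau\|q')-\mathrm{kl}(\tau\|r)\big].\end{aligned}$$
Finally, $\nu\,\mathrm{kl}(\tau\|r)\le\frac{\nu(\tau-r)^2}{r(1-r)}=\frac{(n-2T)^2}{\nu T(n-T)}\le1$. □

*Proof of Theorem 1.* The columns of $a$ sum to one, so $X\mapsto Xa$ commutes with affine maps of $\mathbb R^k$. We may therefore take $P_*$ standard normal. Set
$$q_1=\frac{y_\beta}{y_\alpha},\qquad\sigma=\frac{y_\alpha}\nu,\qquad\theta=\frac{1-\sigma}{\sigma q_1-\tau}>0,\qquad D_1=I(q_1)-\delta.$$
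We have $I'(q)=\frac{\nu(q-\tau)}{2q(1-q)}\ge\frac{\nu(q-\tau)}{2q}$ for $q>\tau$. Hence $I(q_1)\ge I(\sigma q_1)\ge K_{T-1}(y_\beta)>\delta$, and $D_1>0$. Let $q(D)\in(\tau,1)$ solve $I(q)=D+\delta$, and put
$$p(D)=\frac{1-q(D)}{1+\theta q(D)},\qquad\text{so that}\quad1-p=(1+\theta p)\,q(D).$$

Let $f\le1$ be a function on $\mathbb R^{k\times T}$ that is bounded below by a positive constant and has bounded derivatives of all orders. Put $f_t(y)=\mathrm Ef(y+\sqrt{1-t}\,G)$, with $G$ standard normal. Apply Lemma 1 to Brownian motion in $\mathbb R^{k\times n}$ started at $0$, with $t_1=1$ and $M=f_t(xa)$. The heat equation holds because $a^\top a=\mathrm{Id}$.

Here $\nabla\log M=va^\top$ with $v=(\nabla\log f_t)(xa)$, so $J=\mathrm E_\mu|v|^2$. At an active point, Lemmas 1(a) and 2 give $\mathrm E_\mu[aa^\top]\preceq q(D)\,\mathrm{Id}$. For any matrix $z$,
$$\langle g,z\rangle=\mathrm E_\mu\langle v,za\rangle\le\sqrt{Jq(D)}\,|z|.$$
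Thus $|g|^2\le q(D)J$, and Lemma 1(b) applies with $h=0$ and $\kappa_0=\mathrm Ef(G)$.

Use the lemma with any $D<D_1$ in place of $D_1$, and let $f\to\mathbf 1_A$ in $L^1(P_*^T)$. Then $\int f(Xa)\,d\pi\to\hat P(A)$ in mean. Letting $D\uparrow D_1$ gives
$$\Pr\{\hat P(A)\le\beta_l\}\le\exp\{-\theta(\Gamma(D_1)-L)\}.$$
To evaluate the exponent, note that
$$\Gamma(D_1)+\delta\ge\int_\tau^{q_1}\frac{1-q}{1+\theta q}I'(q)\,dq=\frac\nu2\Big[\frac{1+\theta\tau}\theta\log\frac{1+\theta q_1}{1+\theta\tau}-\tau\log\frac{q_1}\tau\Big].$$
Also $L+\delta=\frac\nu2[\sigma q_1-\tau-\tau\log(\sigma q_1/\tau)]$ and $(1+\theta\tau)/(1+\theta q_1)=\sigma$. Subtracting yields
$$\theta(\Gamma(D_1)-L)\ge\tfrac\nu2(\sigma-1-\log\sigma)=\log(1/\alpha).\qquad\square$$

### A.3 Proof of Theorem 2

The additional gain in finite dimension comes from the part of the gradient that lies inside $S$. That part contributes to $J$ but not to $g$. We show that it is rarely small under the Gibbs measure.

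*Step 1: the profile.* Put $\ell=\frac12\mathrm{kl}(\tau\|s_0)$. For $\lambda\ge1$ and $q\in[\tau/s,1)$, define
$$d(q)=\frac s2\mathrm{kl}\Big(\frac\tau s\Big\|q\Big),\qquad\gamma_\lambda(q)=\frac\lambda2\mathrm{kl}\Big(\frac\tau\lambda\Big\|\frac{sq}\lambda\Big),\qquad r_\lambda(b)=\frac{\lambda-\tau}2\mathrm{kl}\Big(\frac{s-\tau}{\lambda-\tau}\Big\|b\Big),$$
$$p_\lambda(q)=\frac{\lambda(1-q)}{\lambda-sq},\qquad b_\lambda(q)=\frac{s(1-q)}{\lambda-sq}.$$
Direct calculation and the chain rule for relative entropy give
$$\gamma_\lambda'=p_\lambda d',\qquad q(1-b_\lambda)=1-p_\lambda,\qquad r_\lambda(b_\lambda)=d-\gamma_\lambda.\tag{7}$$
Choose $q_2\in(s_0/s,1)$ with $d(q_2)<d(s_0/s)+\varepsilon_0/2$, and then $\lambda>1$ with $\gamma_\lambda(q_2)>\ell$.

The derivative $\partial_\lambda r_\lambda(b)=\frac12\log\frac{\lambda-s}{(\lambda-\tau)(1-b)}$ is negative for $b<\frac{s-\tau}{\lambda-\tau}$. Since $b_\lambda\le\frac{s-\tau}{\lambda-\tau}$, it follows that $r_1(b_\lambda)>r_\lambda(b_\lambda)$. By compactness there are small $\eta,\varepsilon>0$ with $(1-\eta)\gamma_\lambda(q_2)\ge\ell+\varepsilon$ and
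$$r_1(b_\lambda)\ge d-(1-\eta)\gamma_\lambda+4\varepsilon\quad\text{on }[\tau/s,q_2].\tag{8}$$
Let $q_1\le q_2$ solve $(1-\eta)\gamma_\lambda(q_1)=\ell+\varepsilon$. Parametrize $D=kd(q)$, and set $D_1=kd(q_1)$ and $p(D)=(1-\eta)p_\lambda(q)$. Then
$$\Gamma(D)=(1-\eta)k\gamma_\lambda(q),\qquad\Gamma(D_1)=(\ell+\varepsilon)k.$$
Fix $\theta>0$ with $(1+\theta)^2(1-p_\lambda)<1-(1-\eta)p_\lambda$ on $[\tau/s,q_1]$. None of $\lambda,\eta,\varepsilon,\theta,q_1$ depends on $k$ or $A$.

*Step 2: the diffusion.* Let $f:\mathrm{Gr}(k,T)\to(0,1]$ be smooth, with mean $\kappa\in[\frac12e^{-\ell k},2e^{-\ell k}]$. On $SO(k)$, let $\partial_{ij}$ differentiate along $x\mapsto x\exp(u(e_ie_j^\top-e_je_i^\top))$, and let $\mathcal L=\frac12\sum_{i>j}\partial_{ij}^2$. Start $X_t$ from the uniform distribution.

Let $f_t$ be $f$ evolved for time $t_1-t$ by the induced heat semigroup on $\mathrm{Gr}(k,T)$. Take $t_1$ so large that $f_0\ge\kappa/2$. Let $\pi$ be uniform on the $T$-dimensional subspaces $a$ of $\mathbb R^n\subset\mathbb R^k$, and set $M(t,x,a)=f_t(xa)$. Then $(\partial_t+\mathcal L)M=0$.

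The derivative of $\log M$ along a skew matrix $w$ is $\langle v,w\rangle$, for a unique matrix $v=(\mathrm{Id}-\Pi_a)v\Pi_a$. Since $v^2=0$, we have $|\nabla\log M|^2=\sum_{i>j}(v_{ij}-v_{ji})^2=|v|^2$. Let $v_o$ consist of the last $k-n$ rows of $v$. The function $\Phi$ is invariant under right multiplication by $SO(n)\times SO(k-n)$. Hence only the coordinates $j\le n<i$ of $g=\nabla\Phi$ survive, and
$$|g|=|\mathrm E_\mu v_o|.$$

*Step 3: the error term.* Put $B=1-|v_o|^2/|v|^2$, with $B=1$ if $v=0$. Let
$$R(b)=\frac{k-T}2\mathrm{kl}\Big(\frac{n-T}{k-T}\Big\|b\Big)\quad\text{for }b\le\frac{n-T}{k-T},$$
and $R(b)=0$ otherwise. This function is convex and nonincreasing.

Fix $a$, let $x$ be uniform, and condition on $xa=F$. This fixes $xvx^\top$, while $x\mathbb R^n\cap F^\perp$ is a uniform $(n-T)$-dimensional subspace of $F^\perp$. By the singular value decomposition, $B$ is a fixed convex combination of variables distributed as $B_{n-T,k-T}$. By (1), $R$ of each such variable exceeds $u$ with probability at most $e^{-u}$. Jensen's inequality gives $\mathrm E[e^{(1-1/k)R(B)}\mid xa]\le k$.

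Define
$$h_0(t,x)=\int\frac M\kappa\,|v|^2e^{(1-1/k)R(B)}\,d\pi.$$
Then $\mathrm Eh_0(t,X_t)\le k\int(f_t/\kappa)|\nabla\log f_t|^2$. The last integral is twice the time derivative of $\int(f_t/\kappa)\log(f_t/\kappa)$, which lies in $[0,\log(1/\kappa)]$. So $\mathrm Eh_0(t,X_t)$ has a continuous majorant with time integral at most $2k\log(1/\kappa)=O(k^2)$.

*Step 4: the drift.* Consider an active point with $D=kd(q)$. All error terms below are uniform in this point and in $f$.

For a unit vector $e\in\mathbb R^n$, the variable $|\Pi_ae|^2$ has law $B_{T,n}$ under $\pi$. Let $I(z)=\frac n2\mathrm{kl}(T/n\|z)$ for $z\ge T/n$, and $I(z)=0$ otherwise. As in Step 3, $\int e^{(1-1/k)I(|\Pi_ae|^2)}d\pi\le k$. The Gibbs principle, convexity and Lemma 1(a) yield $(1-1/k)I(\mathrm E_\mu|\Pi_ae|^2)\le D+\log k$. Therefore
$$\mathrm E_\mu\Pi_a\preceq(q+o(1))\,\mathrm{Id}.\tag{9}$$

Split the subspaces $a$ into three sets:
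$$Z_1=\{\log\rho>D+\varepsilon k\},\qquad Z_2=\{B<b_\lambda(q)\}\setminus Z_1,\qquad Z_3=(Z_1\cup Z_2)^c.$$

For $Z_1$, Lemma 1(a) gives $\mu(Z_1)\le e^{-c_1k}$ with $c_1>0$. Indeed, its exponent divided by $k$ is a fixed positive continuous function of $q\in[\tau/s,q_1]$. Thus $|\mathrm E_\mu v_o\mathbf 1_{Z_1}|^2\le e^{-c_1k}J$.

Outside $Z_1$, equations (6) and (8), together with $\Phi>-(\ell+\varepsilon)k$, give
$$\log\frac{\rho\kappa}M=(1-p)(\log\rho-D)+D-\Gamma(D)-\Phi+\log\kappa\le k\big(r_1(b_\lambda)-2\varepsilon\big)+1.$$
On $Z_2$ we also have $(1-1/k)R(B)\ge k(r_1(b_\lambda)-o(1))$. For large $k$ it follows that
$$|\mathrm E_\mu v_o\mathbf 1_{Z_2}|^2\le\mathrm E_\mu|v|^2\mathbf 1_{Z_2}\le e^{-\varepsilon k}h_0.$$

On $Z_3$ we have $|v_o|^2\le(1-b_\lambda)|v|^2$. Since $v_o=v_o\Pi_a$, the Cauchy–Schwarz argument of Section A.2, with (9) and (7), gives
$$|\mathrm E_\mu v_o\mathbf 1_{Z_3}|^2\le(q+o(1))(1-b_\lambda)J=(1-p_\lambda+o(1))J.$$

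Combining the three parts,
$$|g|^2\le(1+\theta)(1-p_\lambda+o(1))J+(1+1/\theta)e^{-\varepsilon k}h_0.$$
By the choice of $\theta$, Lemma 1(b) applies for large $k$ with $h=(1+\theta)(1+1/\theta)e^{-\varepsilon k}h_0$ and $\kappa_0=\kappa/2$. With $S=X_{t_1}\mathbb R^n$, it gives
$$\Pr\Big\{\int f\,d\pi_S\le e^{-kd(q_1)}\Big\}\le4^\theta e^{-\theta\varepsilon k}+O(k^2e^{-\varepsilon k}).$$
Shrink $A$ to measure exactly $e^{-\ell k}$ and let $f\to\mathbf 1_A$ in $L^1$. The threshold in the theorem is strictly below $e^{-kd(q_1)}$, so the bound passes to the limit. □

### A.4 Proof of Theorem 3

We concentrate the input near a random hyperplane, so that only runs near the span of the data are useful.

Let $w$ be a uniform unit vector, let $V=w^\perp$, and let $e$ be a uniform unit vector in $V$. With independent standard normal $k\times n$ matrices $G$ and $G'$, put $X_0=\Pi_VG$ and $X_\epsilon=X_0+\epsilon G'$. Given $(w,e)$, the columns of $X_\epsilon$ are i.i.d. from the nonsingular law $P_\epsilon=N(0,\Pi_V+\epsilon^2\mathrm{Id})$.

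Let $A_0$ be the set of $k\times T$ matrices whose columns lie in $V$, whose least singular value is at least $r_0>0$, and whose column span $F$ satisfies $|\Pi_Fe|^2\ge t$. This set is closed. For small $r_0$, it has probability greater than $\beta$ under $N(0,\Pi_V)^T$. Its $\sqrt\epsilon$-neighborhood $A_\epsilon$ then has $P_\epsilon^T(A_\epsilon)>\beta$ for small $\epsilon$, uniformly in $(w,e)$ by symmetry.

Run the procedure on $X_0$ with $H\equiv0$, and let $p_0$ be the probability that all its runs avoid $A_0$. Condition on $X_0$ and the seed. This fixes the runs and the span $S$ of the data.

The vector $w$ is then uniform on the unit sphere of $S^\perp$. So, almost surely, no run with a column outside $S$ lies in $A_0$. Moreover $\Pi_Se=\sqrt B\,u$, where $B\sim B_{n,k-1}$ and $u$ is an independent uniform unit vector of $S$. A run with columns in $S$ can lie in $A_0$ only if its span $F$ has dimension $T$ and $B|\Pi_Fu|^2\ge t$.

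This is impossible when $B<t$. When $T<n$ and $B\le r$, it has conditional probability at most $\Pr\{B_{T,n}\ge t/r\}$. Hence $p_0$ is at least the left side of (4) and, under the additional assumptions, of (5).

It remains to prove $p_0\le\alpha$. The law of $X_0$ is invariant under left rotations, and $X_0^\top X_0$ is Wishart with $k-1\ge n$ degrees of freedom. So $X_0$ has a density. Translation is continuous in measure for Borel functions. Consequently, under $H\equiv0$, the number of runs, their locations and the output on $X_\epsilon$ converge in probability to those on $X_0$.

Finitely many points outside the closed set $A_0$ have positive distance from it. Thus, for any $\eta>0$, some large $m>0$ and all small $\epsilon$, the following has probability at least $p_0-\eta$: the runs on $X_\epsilon$ avoid $A_\epsilon$ and the output is below $m$.

On this event the procedure behaves identically for $H=m\mathbf 1_{A_\epsilon}$, whose VaR is $m$. Validity for each $(w,e)$ gives $p_0-\eta\le\alpha$. □

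### A.5 Proof of Theorem 4

*Lower bound.* Take $\tau<s<t<s_0$ and $n=\lfloor sk\rfloor$. For large $k$ we have $\Pr\{B_{T,k-1}\ge t\}>\beta$, while $\Pr\{B_{n,k-1}<t\}\to1$. This violates (4). A procedure may discard data, so $n^*>n$.

*Upper bound.* Take $s\in(s_0,1)$ and $n=\lceil sk\rceil$. Draw matrices $a$ independently from a fixed positive density on the $n\times T$ matrices whose columns sum to one. Report the largest of $N$ values $H(Xa)$. By affine equivariance we may assume that $P_*$ is standard normal. We must show that the runs hit any given $A$ with $P_*^T(A)\ge\beta$, with probability at least $1-\alpha$.

For $j\le k$, let $\omega_j$ be the law on $\mathrm{Gr}(k+1,j)$ of the *lifted span* of $j$ standard normal points $y_i$, meaning the span of the vectors $(y_i,1)$. We claim that its density is at most $Ck$ for a universal $C$.

After rotating the $j$ spanning vectors, both $\omega_j$ and the uniform law describe the span of $(y_1/\varrho,1),(y_2,0),\dots,(y_j,0)$. Here $\varrho^2=j$ for $\omega_j$, and $\varrho^2$ is an independent $\chi_j^2$ variable for the uniform law. Given $y_2,\dots,y_j$, the span is determined by the component of $y_1/\varrho$ orthogonal to them. The density of this component is a constant times $\varrho^{k-j+1}e^{-\varrho^2|z|^2/2}$. When $j(1-\frac1{k+1})\le\varrho^2\le j$, it is at least half its value at $\varrho^2=j$. That interval has $\chi_j^2$-probability at least $c/k$, which proves the claim.

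Let $Q_F$ be the conditional law of $Y\sim P_*^T$ given that its lifted span is $F$. The set $A'=\{F:Q_F(A)\ge\beta/2\}$ has $\omega_T(A')\ge\beta/2$, so its uniform measure is at least $\beta/(2Ck)$.

Let $S\sim\omega_n$ be the lifted span of the data, and put $Q_X=\int Q_F\,d\pi_S(F)$. Apply Theorem 2 in dimension $k+1$, with $s_0$ replaced by a number in $(s_0,s)$. It gives a number $b>0$, independent of $A$, such that
$$\Pr\{Q_X(A)<b\}\le Cke^{-ck}\le\alpha/3\quad\text{for large }k.$$

Let $R_X$ be the law of $Xa$ given $X$. It is equivalent to Lebesgue measure on $T$-tuples of points in the affine hull of the data. The affine Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.7) decomposes Lebesgue measure on $T$-tuples into the invariant measure on $(T-1)$-flats and Lebesgue measure within each flat, weighted by a power of the simplex volume. Applied in $\mathbb R^k$, it shows that $Q_F$ has a density within its flat. Applied in the affine hull, it then shows that $Q_X\ll R_X$.

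Choose $\Lambda$ with $\mathrm E\,Q_X\{dQ_X/dR_X>\Lambda\}\le\alpha b/6$. This choice does not involve $A$. By Markov's inequality, $R_X(A)\ge b/(2\Lambda)$ with probability at least $1-2\alpha/3$. Thus $N=\lceil2\Lambda b^{-1}\log(3/\alpha)\rceil$ runs give a valid procedure. □

### A.6 Proof of Theorem 5

If $y_2>y_1$, use Corollary 1 with $\alpha/2$ in place of $\alpha$ and with $N=\lceil\log(2/\alpha)/\beta_l\rceil$. We have $\delta=o(L)$ and $y_\beta/L\to y_1$, and both $y_\alpha/L$ and $y_{\alpha/2}/L$ tend to $y_2$. So (3) gives the limit for $\beta_l$ and the upper bound for $N^*$.

For the lower bounds, take a small $\varepsilon>0$ and set $y=(y_1-\varepsilon)L$ and $z=(y_2+\varepsilon)L$. For small $\beta$,
$$\Pr\{\chi_T^2\ge y\}>\beta,\qquad\Pr\{\chi_n^2\le z\}\ge3\alpha/2.$$
These follow from the tail exponents, except that for $a_0=0$ the second probability tends to one.

Apply Theorem 3 with $t=y/(k-1)$ and $r=z/(k-1)$, and let $k\to\infty$. Then $(k-1)B_{j,k-1}$ converges in law to $\chi_j^2$. If $y_2<y_1$, then $z<y$ and (4) fails for all large $k$, which proves (a). If $y_2>y_1$, then (5) gives $N^*\Pr\{B_{T,n}\ge y/z\}\ge1/3$. Applying (1) and letting $\varepsilon\to0$ proves (b). □

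### A.7 Proof of Proposition 1

We use a likelihood-ratio converse in the style of Verdú and Han (1994). Let $j=\lfloor k/2\rfloor$. Write an input as $(\xi',\xi'')$, where $\xi'\in\mathbb R^{k-j}$ is standard normal and $\xi''\in\mathbb R^j$ is $\Theta\xi'$ plus standard normal noise. Give $\Theta$ independent $N(0,1/n)$ entries. Let $p_\Theta$ be the input density and $\bar p$ the posterior predictive density.

Put $A=\{p_\Theta\ge(8/b)\bar p\}$. Markov's inequality under the posterior gives $\mathrm E[P_0(A)\mid X]\le b/8$, so $P_0(A)<b$ with probability at least $7/8$. By (2), a fresh input $\zeta$ satisfies
$$\Pr\{\zeta\notin A\}\ge\tfrac58\cdot\tfrac34=\tfrac{15}{32}.$$

Given $X$ and $\zeta'$, the vector $\Theta\zeta'$ is normal with covariance $h\,\mathrm{Id}$, where $h=\zeta'^\top(n\,\mathrm{Id}+\sum_i\xi_i'\xi_i'^\top)^{-1}\zeta'$. Gaussian integration and the inequality $(1+h)^{3/4}\le1+3h/4$ give
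$$\mathrm E\Big[\sqrt{\bar p(\zeta)/p_\Theta(\zeta)}\;\Big|\;X,\zeta'\Big]=\Big(\frac{4\sqrt{1+h}}{4+3h}\Big)^{j/2}\le(1+h)^{-j/8}.$$
By the Cauchy–Schwarz inequality, $h\ge|\zeta'|^2/(n+W)$, where $W=\sum_i\langle\xi_i',\zeta'\rangle^2/|\zeta'|^2$ is $\chi_n^2$. Hence $h\ge ck/n$ with probability at least $3/4$, for a universal $c>0$. Markov's inequality now yields
$$\tfrac{15}{32}\le\tfrac14+\sqrt{8/b}\,(1+ck/n)^{-j/8},$$
which rearranges to the claim. □
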